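\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newenvironment{pf}{\par\noindent{\it Proof}\ }{\hfill$\blacksquare$\par\medskip}
\title{A Short Proof of Dynkin's Isomorphism with Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khare extended Dynkin's isomorphism to transient symmetric Markov chains on a countable set
whose transitions carry symmetric signs. We derive his theorem from one use of the Markov
property and one Gaussian integration by parts, taken against a prediction residual. The
proof is the same for finite and infinite state spaces, and involves no matrix inversion,
moment expansion or approximation by finite chains.
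\end{abstract}

\section{Introduction}
Fix a countable set $\cX$ and a symmetric matrix $Q = (q_{xy})_{x,y \in \cX}$ with
non-negative off-diagonal entries, such that
$$
\lambda_x := -q_{xx} \in (0,\infty), \qquad \kappa_x := -\sum_{y \in \cX} q_{xy} \geq 0 .
$$
The Markov chain $\mathbb{X} = \{X_t\}_{t \geq 0}$ generated by $Q$ jumps from $x$ to $y$ at
rate $q_{xy}$, and to an absorbing state $\Delta \notin \cX$ at rate $\kappa_x$. If it
explodes, it is also sent to $\Delta$. Write $l_t^y = \int_0^t 1_{\{X_s = y\}}\,ds$ and
$l_t = (l_t^y)_{y \in \cX}$. We assume throughout that every state is transient, that is,
$$
G(x,y) := \E_x[l_\infty^y] < \infty \qquad (x,y \in \cX).
$$
This holds whenever $\Delta$ can be reached from every state, for instance when all
$\kappa_x$ are positive, or when $Q$ is irreducible and one of them is.

Choose signs $\cS(x,y) = \cS(y,x) \in \{-1,1\}$, with $\cS(x,x) = 1$. Let $H_t$ be the
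product of the signs of the jumps made up to time $t$, a jump to $\Delta$ counting as $+1$.
(Values of $H$ after an explosion are never used.) Put $T(x,y) = \cS(x,y) q_{xy}/\lambda_x$
for $x \neq y$, and $T(x,x) = 0$. Let $Z = \{Z_x\}_{x \in \cX}$ be the centered Gaussian
field with covariance
\begin{equation} \label{sigma}
\Sigma(x,y) := \frac{1}{\lambda_y} \sum_{n=0}^\infty T^n(x,y).
\end{equation}
This series is the definition of $(-Q \circ \cS)^{-1}$ in \cite{khare}, where $\circ$ is the
entrywise product.

Finally, let $\mathbb{X}^t$ be the path that follows $\mathbb{X}$ before time $t$ and is at
$\Delta$ from then on. Define a measure $\mu_{xy}$ on paths by
\begin{equation} \label{mu}
\int \Phi \, d\mu_{xy} = \E_x \int_0^\infty \Phi(\mathbb{X}^t) \, dl_t^y .
\end{equation}
It has mass $G(x,y)$, and it is carried by paths that reach $\Delta$ in finitely many jumps.
In \cite{khare}, $\mu_{xy}$ is $G(x,y)$ times the law of the chain started at $x$ and
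conditioned to jump to $\Delta$ from $y$. Lemma \ref{cond} shows that the two definitions
agree whenever that event has positive probability, and (\ref{mu}) also makes sense when it
does not.

\begin{thm}[Khare \cite{khare}] \label{main}
Let $\cX$ be countable, let $Q$ be symmetric and transient, and let $\cS$ be a symmetric sign
matrix, as above. For all $x,y \in \cX$ and every bounded Borel function
$F : \mathbb{R}^{\cX} \to \mathbb{R}$,
\begin{equation} \label{iso}
\E\left[ Z_x Z_y F\left( \tfrac12 Z^2 \right) \right]
= \int \E\left[ F\left( \tfrac12 Z^2 + l_\infty \right) \right] H_\infty \, d\mu_{xy}.
\end{equation}
Here $Z^2 = (Z_u^2)_{u \in \cX}$, and $\E$ integrates over $Z$ only.
\end{thm}

Our purpose is to give a short proof of this theorem. The idea is to subtract from $Z_x$ a
finite linear combination of field values, with coefficients read off from the right side of
(\ref{iso}). The Markov property gives the covariances of the resulting residual. Integrating
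by parts against the residual then produces two terms. One is the right side of (\ref{iso}),
and the other cancels what was subtracted.

Section 2 checks the definitions and Section 3 describes earlier proofs. Section 4 proves the
theorem, and then recovers the prediction formulas and the conditional independence property
of \cite{khare}. Section 5 shows that our residual comes from prediction with noisy
observations.

\section{Preliminaries}
The three lemmas below are standard, and we prove them to keep the paper self-contained. Let
$0 = S_0 < S_1 < \cdots$ be the jump times and $Y_n = X_{S_n}$. The first lemma shows, in
particular, that the field $Z$ exists.

\begin{lem} \label{green}
The kernel $\Sigma$ is symmetric and positive semidefinite, and
$$
\Sigma(x,y) = \E_x \int_0^\infty H_t \, dl_t^y .
$$
\end{lem}

\begin{pf}
A stay at $y$ has mean length $1/\lambda_y$. So the interval $[S_n, S_{n+1})$ contributes
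$\E_x[H_{S_n}; Y_n = y]/\lambda_y = T^n(x,y)/\lambda_y$ to the expectation. These terms may
be summed, and converge absolutely, because $G(x,y) < \infty$.

On $\ell^2(\cX,\lambda)$ we have
$\langle f, Tg \rangle = \sum_{x \neq y} \cS(x,y) q_{xy} f(x) g(y)$. This form is symmetric,
and it is bounded by $\|f\| \, \|g\|$ by the Cauchy--Schwarz inequality. Thus $T$ is a
self-adjoint contraction, and $\Sigma$ is symmetric. For finitely supported $c$ and
$f = c/\lambda$, grouping the terms of (\ref{sigma}) in pairs gives
$\sum_{x,y} c_x \Sigma(x,y) c_y = \sum_{k \geq 0} \langle T^k f, (I+T) T^k f \rangle \geq 0$.
\end{pf}

Signs multiply when paths are concatenated. Hence Lemma \ref{green} and the Markov property
give, for a fixed time or a stopping time $\tau$ of the chain,
\begin{equation} \label{markov}
\E_x\left[ \int_\tau^\infty H_t \, dl_t^y \;\Big|\; \mathcal{F}_\tau \right]
= H_\tau \, \Sigma(X_\tau, y) \quad \text{on } \{\tau < \infty, \ X_\tau \in \cX\},
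\end{equation}
where $\mathcal{F}_\tau$ is the history up to time $\tau$.

The second lemma is needed only to match (\ref{mu}) with the definition in \cite{khare}.

\begin{lem} \label{cond}
Let $D_y$ be the event that the chain jumps to $\Delta$ from $y$. Then
$\mathbf{P}_x(\,\cdot \cap D_y) = \kappa_y \mu_{xy}$. In particular,
$\mu_{xy} = G(x,y) \mathbf{P}_x(\,\cdot \mid D_y)$ if $\mathbf{P}_x(D_y) > 0$.
\end{lem}

\begin{pf}
Let $\Phi \geq 0$, and condition on a history up to $S_n$ with $Y_n = y$. Let $\omega_s$ be
the path that continues this history by waiting at $y$ for time $s$ and then jumping to
$\Delta$. The interval $[S_n,S_{n+1})$ contributes
$\int_0^\infty e^{-\lambda_y s} \Phi(\omega_s)\,ds$ to (\ref{mu}). The event
$\{Y_{n+1} = \Delta\}$ contributes $\kappa_y$ times the same integral to $\E_x[\Phi; D_y]$.
Average over histories and sum over $n$ to get the first assertion. Taking $\Phi = 1$ gives
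$\mathbf{P}_x(D_y) = \kappa_y G(x,y)$, and hence the second.
\end{pf}

\begin{lem}[Gaussian integration by parts] \label{ibp}
Let $(U, \xi_1, \ldots, \xi_n)$ be a centered Gaussian vector, possibly degenerate. If $f$ is
$C^1$, and $f$ and $\nabla f$ grow at most polynomially, then
$$
\E[U f(\xi)] = \sum_{i=1}^n \E[U \xi_i] \, \E[\partial_i f(\xi)].
$$
\end{lem}

\begin{pf}
We may assume that $\E[U^2] = 1$. With $c_i = \E[U \xi_i]$, the vector $\xi' = \xi - cU$ is
uncorrelated with $U$, hence independent of it. Condition on $\xi'$ and apply the
one-dimensional formula $\E[U g(U)] = \E[g'(U)]$ to $g(r) = f(\xi' + cr)$.
\end{pf}

\section{History}
The unsigned isomorphism is due to Brydges, Fr\"ohlich and Spencer \cite{bfs} and to Dynkin
\cite{dynkin84}. The description of Gaussian prediction by hitting distributions goes back to
Dynkin \cite{dynkin80}, and was brought into statistics by Ylvisaker \cite{ylvisaker}. Khare
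\cite{khare} added signs to both. Kassel and L\'evy \cite{kl} later treated orthogonal and
unitary connections on finite graphs, by way of a covariant Feynman--Kac formula. Lupu
\cite{lupu} studies the signed field further.

Three methods of proof are relevant here. The moment method
\cite[Section 4]{rosen} matches Wick pairings with Kac's moment formula, and then checks that
the moments determine the measures. The Laplace transform method evaluates each side of
(\ref{iso}) for exponential $F$, and finds the same perturbed inverse matrix in both. Short
versions appear in Marcus and Rosen \cite{mr}, Le Jan \cite[Section 5.1]{lejan} and Rosen
\cite[Section 10.2]{rosen}. Khare follows this method, with a change of measure for the jump
chain and a separate argument with Schur complements for infinite $\cX$. The third method
integrates by parts, as in \cite{bfs}. Its concise form on finite graphs, due to Bauerschmidt,
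Helmuth and Swan \cite[Lemma 2.1]{bhs}, is the closest relative of our proof. They
differentiate the density of the field to obtain the generator of $(X_t,l_t)$, apply
Kolmogorov's backward equation, integrate in time, and show that the boundary term at infinity
vanishes.

Our ingredients are taken from this literature. Exponential test functions are the basis of
the second method and integration by parts is the basis of the third. Formula (\ref{mu}) is
the usual path measure, as in \cite{kl,lejan}. Identity (\ref{res}) below is the signed form
of the resolvent equation of Feynman--Kac theory, a subject surveyed in \cite{fp}. The
simplification comes from integrating by parts against the residual (\ref{resid}). With this
choice the resolvent equation never has to be solved, and the exponentially weighted Gaussian
law never has to be computed. The argument sees only the covariance of the field, and not its
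density or the generator, so an infinite state space needs no additional step.

\section{The Isomorphism with Signs}

\subsection{Proof of Theorem \ref{main}}
Each side of (\ref{iso}) is the integral of $F$ against a finite signed measure on
$[0,\infty)^{\cX}$, since $\E|Z_x Z_y|$ and $G(x,y)$ are finite. As $\cX$ is countable, such a
measure is determined by its finite-dimensional marginals, and these are determined by their
Laplace transforms. So we may take $F(w) = \exp(-\sum_u d_u w_u)$, where $d_u \geq 0$ and only
finitely many $d_u$ are nonzero. Put
\begin{equation} \label{defK}
W = F(\tfrac12 Z^2), \qquad M_t = F(l_t), \qquad
K(x,v) = \E_x \int_0^\infty M_t H_t \, dl_t^v .
\end{equation}
By (\ref{mu}), the identity to be proved is
\begin{equation} \label{goal}
\E[Z_x Z_y W] = K(x,y) \, \E[W].
\end{equation}

Since $1 - M_t = \sum_u d_u \int_0^t M_s 1_{\{X_s = u\}} \, ds$, the Markov property
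(\ref{markov}) at the fixed time $s$ gives, for every $v \in \cX$,
\begin{align}
\Sigma(x,v) - K(x,v)
&= \sum_u d_u \int_0^\infty
   \E_x\left[ M_s 1_{\{X_s = u\}} \int_s^\infty H_t \, dl_t^v \right] ds \notag \\
&= \sum_u d_u K(x,u) \Sigma(u,v). \label{res}
\end{align}
Fubini's theorem applies because, with $|H_t|$ in place of $H_t$, the right side of the first
line is at most $G(x,v)$. In terms of the field, (\ref{res}) says that the residual
\begin{equation} \label{resid}
U_x := Z_x - \sum_u d_u K(x,u) Z_u
\quad \text{satisfies} \quad \E[U_x Z_v] = K(x,v) \ \text{ for all } v.
\end{equation}

Now $Z_y W$ is a function of finitely many coordinates of $Z$, and
$\partial W/\partial Z_u = -d_u Z_u W$. Lemma \ref{ibp} therefore gives
$$
\E[U_x Z_y W] = K(x,y) \, \E[W] - \sum_u d_u K(x,u) \, \E[Z_u Z_y W].
$$
Substitute the definition of $U_x$ on the left. The two sums over $u$ cancel, and what remains
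is (\ref{goal}). \hfill $\blacksquare$

\subsection{Prediction}
The other two identities announced in \cite{khare} also follow from the covariances of a
residual. Write $R_A$ for the first entrance time of $A \subset \cX$, and
$Z_A = \{Z_a\}_{a \in A}$.

\begin{prop} \label{pred}
Let $A$ be finite, and put $h(b,a) = \E_b[H_{R_A}; R_A < \infty, X_{R_A} = a]$. For
$b, b' \notin A$,
$$
\E[Z_b \mid Z_A] = \sum_{a \in A} h(b,a) Z_a, \qquad
\mathrm{Cov}(Z_b, Z_{b'} \mid Z_A) = \E_b \int_0^{R_A} H_t \, dl_t^{b'} .
$$
\end{prop}

\begin{pf}
Let $V_b = Z_b - \sum_{a \in A} h(b,a) Z_a$. By Lemma \ref{green} and (\ref{markov}) at
$\tau = R_A$,
$$
\E[V_b Z_v] = \Sigma(b,v) - \sum_{a \in A} h(b,a) \Sigma(a,v)
= \E_b \int_0^{R_A} H_t \, dl_t^v .
$$
This vanishes for $v \in A$, so the Gaussian family $\{V_b\}$ is independent of $Z_A$. The
formula for the mean follows, and the conditional covariance equals
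$\E[V_b V_{b'}] = \E[V_b Z_{b'}]$.
\end{pf}

\subsection{Conditional Independence}

\begin{prop}
Let $A,B,C \subset \cX$ be disjoint, finite or infinite. Suppose that the chain started at any
point of $A$ almost surely does not enter $C$ before $B$. Then $Z_A$ and $Z_C$ are
conditionally independent given $Z_B$.
\end{prop}

\begin{pf}
Take finite sets $B_n \uparrow B$, so that $R_{B_n} \downarrow R_B$. By martingale
convergence, $V_v := Z_v - \E[Z_v \mid Z_B]$ is the $L^2$ limit of
$Z_v - \E[Z_v \mid Z_{B_n}]$. Hence $V$ and $Z$ are jointly Gaussian, and $V$ is independent
of $Z_B$. For $a \in A$ and $c \in C$, Proposition \ref{pred} and dominated convergence give
$\E[V_a V_c] = \E_a \int_0^{R_B} H_t \, dl_t^c = 0$. So $V_A$, $V_C$ and $Z_B$ are
independent, which proves the claim.
\end{pf}

\section{Prediction from Noisy Observations}
At the end of \cite{khare}, Khare points out the difficulty of expressing the prediction
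coefficients through the chain when the observations have independent errors. These
coefficients are exactly the ones in (\ref{resid}). On finite graphs, formulas of this type
for the predictor are known in the setting of Tikhonov smoothing; see Pilavci et al.\
\cite{pilavci} and, for graphs with a connection, Jaquard et al.\
\cite[Section 2.1]{jaquard}.

\begin{prop}
Let $A$ be finite. For $a \in A$ let $O_a = Z_a + \varepsilon_a$, where the errors
$\varepsilon_a \sim N(0,\sigma_a^2)$, $\sigma_a > 0$, are independent of each other and of
$Z$. Define $K$ by (\ref{defK}), with $d_a = \sigma_a^{-2}$ on $A$ and $d = 0$ elsewhere.
Then, for all $x,y \in \cX$,
$$
\E[Z_x \mid O] = \sum_{a \in A} d_a K(x,a) O_a, \qquad
\mathrm{Cov}(Z_x, Z_y \mid O) = K(x,y).
$$
\end{prop}

\begin{pf}
Let $V_x = Z_x - \sum_a d_a K(x,a) O_a = U_x - \sum_a d_a K(x,a) \varepsilon_a$. By
(\ref{resid}) we have $\E[V_x Z_v] = K(x,v)$, while $\E[V_x \varepsilon_a] = -K(x,a)$. Hence
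$\E[V_x O_a] = 0$, and the Gaussian family $\{V_x\}$ is independent of $O$. This gives the
mean, and the conditional covariance is $\E[V_x V_y] = \E[V_x Z_y] = K(x,y)$.
\end{pf}

To interpret the coefficients, stop the chain at rate $\sigma_a^{-2}$ while it is at an
observed site $a$. The resulting time $\tau$ satisfies
$\mathbf{P}_x(\tau > t \mid \mathbb{X}) = M_t$, and therefore
$$
d_a K(x,a) = \E_x[H_\tau; \ \tau < \infty, \ X_\tau = a].
$$
Thus observation errors change the coefficients of Proposition \ref{pred} only by replacing
the entrance time $R_A$ with $\tau$.

\end{document}
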